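# Cascaded Fully-Corrective Boosting with Squared Hinge: Optimal Learning Rates for Every Time Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Zhang and Lin proved that fully-corrective boosting with the squared hinge loss learns at the rate $(m/\log m)^{-(q+1)/(2q+4)}$, where $m$ is the sample size and $q$ is the Tsybakov noise exponent. This exponent is always below $1/2$. We propose a cascaded variant that has a faster rate for every $q>0$ under the same assumptions, and we determine what it costs to go beyond $1/2$. Suppose that $q>2$, that the dictionary has effective dimension $m^b$ with $2/(q+4)<b\le1$, and that time $\exp(O(m^\tau\log m))$ is available. Apart from an unavoidable approximation term, the method attains the exponent

$$\min\Big\{\frac{q+1}{q+4},\ \frac12+\frac{q-2}{2}\max\Big(\frac\tau2,\frac{1-b}{q+2}\Big)\Big\}.$$

In particular, it is faster than $m^{-1/2}$ in polynomial time whenever $b<1$. No learner with the same budget has a larger exponent, provided that planted submatrix recovery has its conjectured subexponential complexity. For all other values of $q$ and $b$, the method attains the minimax exponent in polynomial time, unconditionally.

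## I. Introduction

Boosting builds a classifier by adding weak learners one at a time. In its fully-corrective form, all coefficients are refitted after each addition [2], [3]. Zeng, Zhang and Lin [1] combined this update with the squared hinge loss and early stopping, and called the result FCGBoosting. They considered $n\sim m^a$ bounded weak learners, with $a\ge1$, and a regression function within $O(n^{-r})$ of an $\ell^1$ ball, with $r\ge1/(4a)$. Under Tsybakov noise, they bounded the excess misclassification error by

$$O\big((m/\log m)^{-\frac{q+1}{2(q+2)}}\big).\tag{1}$$

Several other results bear on this problem. The rate for regularized boosting in [4] has an exponent that tends to that of (1) as the VC dimension of the weak learners grows. Audibert and Tsybakov [5] obtained the exponent $(q+1)/(q+2+p)$ for classes with sup-norm entropy exponent $p$. The exponent $(q+1)/(q+4)$ below corresponds to their case $p=2$, but their classifier searches an exponentially large net. For linear regression functions in dimension $d$, ridge regression gives $(d/m)^{(q+1)/(q+2)}$ up to logarithms [6]. Efficient learners of noisy margin halfspaces have rate about $m^{-1/2}$, measured against a bound on the noise level [7]. The optimal rate for VC classes was recently found in [8], without restrictions on running time.

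The weakness of (1) is that it comes from a single global fit, although classification needs accuracy mainly near the decision boundary. Refitting near the boundary helps. For $q>2$, however, the dominant error then comes from rare points on which an early fit is confidently wrong. This paper shows how to remove that error and how much computation the removal takes. The contributions are as follows.

- *Algorithmic side:* We screen the inputs with a confidence band and pass the undecided ones through a cascade of FCGBoosting runs. The only parameter is a computational budget.
- *Statistical side:* We prove a learning rate that depends explicitly on the budget and on the effective dimension. It improves (1) for every $q>0$, by a power of $m$ if $r>1/(4a)$. At $r=1/(4a)$ it removes the logarithm, and no further improvement is possible.
- *Computational side:* We give a reduction from planted submatrix recovery that matches the exponent for every budget and every effective dimension.

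Several ingredients have earlier sources. Cascades of boosted classifiers go back to [9] and localization near the boundary to [10]. Splitting the input space by noise level is used in [8]. Ridge confidence widths are standard in selective sampling [6], and our leave-one-out argument follows [11]. The vote band combines Maurey's sampling argument, used for boosting in [12], with minimum-distance selection [13]. The reduction follows the approach of [14], [15] and uses the Gaussian cloning of [15].

Section II describes the method, and Section III states its guarantees. Section IV contains the proofs, and Section V concludes.

## II. Proposed Method

Let $D=\{(x_i,y_i)\}_{i=1}^m\subset X\times\{-1,1\}$, and let $\mathcal G_n=\{g_j\}_{j=1}^n$ satisfy $\|g_j\|_\infty\le1$. Write $\pi$ for truncation to $[-1,1]$, and put $L=\log(3nm)$.

### A. Fully-corrective greedy update

For a sample $D'$, let $\mathcal E_{D'}(f)$ be the average of $(1-yf(x))_+^2$ over $D'$. FCGBoosting starts at $f_{D',0}=0$. At step $k$ it selects a $g_j$ maximizing $|(\nabla\mathcal E_{D'}(f_{D',k-1}),g_j)|$. It then lets $f_{D',k}$ minimize $\mathcal E_{D'}$ over the span of the selected learners, which is a convex quadratic program. This is the algorithm of [1] for the dictionary $\{\pm g_j\}$. We write

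$$\mathrm{FCG}(D')=\pi f_{D',k}\quad\text{with}\quad k=\big\lceil\sqrt{|D'|/L}\,\big\rceil,\qquad \mathrm{FCG}(\emptyset)=0.$$

### B. Screening bands

A *band* consists of a center $f_0:X\to[-1,1]$ and a width $w:X\to[0,\infty)$. We build two kinds from a block of $M$ examples.

**Ridge band.** Let $\varphi=(g_1,\dots,g_n)^T$, $\Sigma=I+\sum_{i\le M}\varphi(x_i)\varphi(x_i)^T$ and $\ell(x)=\varphi(x)^T\Sigma^{-1}\varphi(x)$. Set

$$f_0(x)=\pi\Big(\varphi(x)^T\Sigma^{-1}\sum_{i\le M}y_i\varphi(x_i)\Big),\qquad w(x)=\min\{2,\,3\sqrt{L\ell(x)}\}.$$

**Vote band of size $k$.** Let $\mathcal V_k$ consist of the functions $\pi\big(\frac{\sqrt L}{k}\sum_{i=1}^kG_i\big)$ with $G_i\in\{0,\pm g_1,\dots,\pm g_n\}$. Put $u_k=2L/\sqrt k$. For $f,f'\in\mathcal V_k$, define

$$\psi_{f,f'}=\mathrm{sgn}(f'-f)\,(|f'-f|-2u_k)_+,$$

$$U_{f,f'}=(y-f)\psi_{f,f'}-u_k|\psi_{f,f'}|-\tfrac12\psi_{f,f'}^2.$$

Set

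$$f_0\in\arg\min_{f\in\mathcal V_k}\max_{f'\in\mathcal V_k}\frac1M\sum_{i\le M}U_{f,f'}(x_i,y_i),\qquad w=3u_k.$$

Thus two votes are compared only where they differ by more than $2u_k$.

### C. The cascade

Put $S=\lceil\log_2m\rceil$ and $t_s=2^{-s}$. Given disjoint blocks $D_0,\dots,D_S$ of size $M$, build a band from $D_0$. Set $A_0=X$ and $A_1=\{|f_0|\le w\}$. For $s=1,\dots,S$, set

$$f_s=\mathrm{FCG}(\{(x,y)\in D_s:x\in A_s\}),\qquad A_{s+1}=\{x\in A_s:|f_s(x)|\le t_s\}.$$

The *cascade* predicts $\mathrm{sgn}f_s(x)$, where $s$ is the largest index in $\{0,\dots,S\}$ with $x\in A_s$.

> **Algorithm 1: Cascaded FCGBoosting**
>
> **Input:** $D$, $\mathcal G_n$ and an integer budget $1\le K\le m$.
>
> 1. For each $J=1,2,4,\dots$ with $M=\lfloor m/(2J(S+1))\rfloor\ge1$, take $J$ disjoint groups of $S+1$ blocks of size $M$ from the first half of $D$.
> 2. On each group, build $K+1$ cascades: one with the ridge band, and one with the vote band of each size $k\le K$.
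> 3. Return a cascade with the fewest errors on the second half of $D$, or a constant if no cascade was built.

The running time is $(2n+1)^{2K}\,\mathrm{poly}(m,n)$, which is polynomial for $K=1$. We ignore rounding throughout. Real arithmetic and Gaussian sampling have unit cost, and a convex quadratic program has polynomial cost.

## III. Generalization Error Analysis

Let $D$ be drawn independently from $\rho$, with marginal $\rho_X$. Write $f_\rho(x)=\mathbb E[y|x]$ and $f_c=\mathrm{sgn}f_\rho$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. With $\mathcal R(\mathcal C)=\mathbb P[\mathcal C(x)\ne y]$, the excess error is

$$\mathrm{Ex}(\mathcal C)=\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|f_\rho|\,d\rho_X.$$

**Assumption 1.** There is $h=\sum_jh_jg_j$ with $\sum_j|h_j|\le B$ and $\|f_\rho-h\|_\rho\le\varepsilon$.

**Assumption 2.** For some $0\le q<\infty$ and $\kappa\ge1$, we have $\rho_X(|f_\rho|\le t)\le(\kappa t)^q$ for all $t>0$.

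These are the two assumptions of [1], written for $f_\rho$. In the notation there, $B=2C_2$ and $\varepsilon=2C_1n^{-r}$. Below, $C$ denotes constants that depend only on $B,\kappa,q$.

Let $\Lambda_1,\dots,\Lambda_n$ be the eigenvalues of $\mathbb E[\varphi\varphi^T]$. The *effective dimension* is

$$d=\min\Big\{m,\ 1+\sum_j\min(1,m\Lambda_j)\Big\}.$$

Always $d\le\min\{m,n+1\}$, and $d$ can be much smaller. For example, if $\Lambda_j=O(nj^{-p})$ with $p>1$, then $d=O((mn)^{1/p})$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $0<\delta<1$, the output $\widehat{\mathcal C}$ of Algorithm 1 satisfies*

$$\mathrm{Ex}(\widehat{\mathcal C})\le C\varepsilon^{\frac{2(q+1)}{q+2}}+C\,\Psi\,L^{q+3}\log\frac4\delta\tag{2}$$

*with probability at least $1-\delta$, where*

$$\Psi=\min\Big\{\Big(\frac dm\Big)^{\frac{q+1}{q+2}},\ \ m^{-\frac{q+1}{q+4}}+m^{-\frac12}\Big[\min\Big\{K^{-\frac12},\Big(\frac dm\Big)^{\frac1{q+2}}\Big\}\Big]^{\frac{(q-2)_+}{2}}\Big\}.$$

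The algorithm needs none of $B,\varepsilon,\kappa,q,d,\delta$. Integrating over $\delta$ gives the corresponding bound in expectation.

To read off the exponents, let $n\sim m^a$, $\varepsilon=O(n^{-r})$, $d=O(m^b)$ and $K=\lceil m^\tau\rceil$, where $0<b\le\min\{a,1\}$ and $0\le\tau\le1$. The choice $b=\min\{a,1\}$ imposes no restriction. The running time is $\exp(O(m^\tau\log m))$, and $\Psi=O(m^{-\theta})$ with $\theta$ as follows.

| Regime | Conditions | $\theta$ |
|---|---|---|
| I | $b\le\frac2{q+4}$ | $\frac{(1-b)(q+1)}{q+2}$ |
| II | $b>\frac2{q+4}$, and either $q\le2$ or $\tau\ge\frac2{q+4}$ | $\frac{q+1}{q+4}$ |
| III | $b>\frac2{q+4}$, $q>2$ and $\tau<\frac2{q+4}$ | $\frac12+\frac{q-2}2\max\{\frac\tau2,\frac{1-b}{q+2}\}$ |

The exponent of (2) is therefore

$$\min\Big\{\theta,\ \frac{2ar(q+1)}{q+2}\Big\}.\tag{3}$$

It exceeds the exponent of (1) whenever $q>0$ and $r>1/(4a)$.

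For example, take $q=6$ and $r$ large, so that (1) has exponent $7/16$. If $b=1/2$, the ridge rate also has exponent $7/16$, while Algorithm 1 attains $5/8$ in polynomial time. For an arbitrary dictionary it attains $\min\{1/2+\tau,\,7/10\}$.

We now show that (3) is optimal. Fix $B\ge2$ and $\kappa\ge1$. Let $n=\lceil m^a\rceil$ and $X=[-1,1]^n$, and let $g_j$ be the $j$th coordinate. Denote by $\mathcal P_m(\varepsilon)$ the set of distributions that satisfy Assumptions 1 and 2 and have $d\le m^b$.

**Theorem 2.** *There is $c>0$ such that, for all large $m$, all $0\le\varepsilon\le1$ and every learner,*

$$\sup_{\rho\in\mathcal P_m(\varepsilon)}\mathbb E\,\mathrm{Ex}(\widehat{\mathcal C})\ge c\,\varepsilon^{\frac{2(q+1)}{q+2}}+c\min\Big\{m^{-\frac{(1-b)(q+1)}{q+2}},\,m^{-\frac{q+1}{q+4}}\Big\}.$$

This settles the approximation term and Regimes I and II. In Regime III more time gives a better rate, so the obstruction must be computational. We use the following hypothesis.

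**Hypothesis (planted submatrix recovery).** Fix $\alpha,\beta>0$ with $\alpha+\beta>1/2$ and $2\alpha+\beta<1$. Put $\mu=N^{-\alpha}$ and $p=N^{-\beta}$. Let $v\in\{0,1\}^N$ have independent Bernoulli$(p)$ entries. Given $v$, let $Y$ be symmetric with independent entries $Y_{ij}\sim\mathcal N(\mu v_iv_j,1)$ for $i<j$. For every $c<2\alpha$, no randomized algorithm with running time $\exp(N^c)$ recovers $v$ from $Y$ with probability tending to one.

The hypothesis is unproved. It says that, below the spectral threshold, the known running time $\exp(\mu^{-2+o(1)})$ cannot be substantially reduced. Supporting lower bounds for low-degree polynomials appear in [16], [17], and the analogous statement for sparse PCA is studied in [18]. Only the next theorem uses it.

**Theorem 3.** *Assume the hypothesis. Let $(q,b,\tau)$ lie in Regime III, and let $\zeta>0$. No learner whose training and prediction take time at most $\exp(m^{\tau+o(1)})$ satisfies*

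$$\sup_{\rho\in\mathcal P_m(0)}\mathbb E\,\mathrm{Ex}(\widehat{\mathcal C})=O(m^{-\theta-\zeta}).$$

The learner may output any kind of classifier, and the hard distributions have no approximation error.

## IV. Proofs

In Subsections A to C we may assume $B\le\sqrt L$, since otherwise $m$ is bounded in terms of $B$ and (2) is trivial. We fix a block size $1\le M<m$ and put $\lambda=L/M$.

### A. FCGBoosting on a region

The first lemma is known from [3] and [1]. We include its short proof.

**Lemma 1.** *For $k\ge1$, $\mathcal E_{D'}(f_{D',k})\le\mathcal E_{D'}(h)+4B^2/k$.*

*Proof.* Let $e_j=\mathcal E_{D'}(f_{D',j})-\mathcal E_{D'}(h)$ and $G_j=\max_i|(\nabla\mathcal E_{D'}(f_{D',j}),g_i)|$. Full correction gives $(\nabla\mathcal E_{D'}(f_{D',j}),f_{D',j})=0$. Convexity then gives $e_j\le BG_j$.

The derivative of the loss is 2-Lipschitz, so a line search along the selected learner gives $e_{j+1}\le e_j-G_j^2/4$. If $e_k>0$, it follows that $1/e_{j+1}\ge1/e_j+1/(4B^2)$ for all $j<k$. Summing proves the claim. ∎

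**Lemma 2.** *Fix a measurable $A\subset X$. Let $f=\mathrm{FCG}(D')$, where $D'$ consists of the examples of one block with $x\in A$. Then*

$$\mathbb E\int_A(f-f_\rho)^2d\rho_X\le2\varepsilon^2+C\sqrt{\lambda\rho_X(A)}.$$

*Proof.* Let $p=\rho_X(A)>0$ and condition on $|D'|=m'\ge1$. The examples in $D'$ are independent with law $\rho(\cdot\,|A)$. Define

$$Q(f)=\frac1p\int_A(f-f_\rho)^2d\rho_X,\qquad \widehat Q(f)=\frac1{m'}\sum_{D'}\big[(y-f)^2-(y-f_\rho)^2\big].$$

Let $\mathcal F_k$ be the class of truncated $k$-term combinations of weak learners. By [19, Theorem 11.4], for all $z,z'>0$,

$$\mathbb P\Big[\sup_{\mathcal F_k}(Q-2\widehat Q)>z+z'\Big]\le14\,\mathcal N_1(z'/40,\mathcal F_k)\,e^{-zm'/2568},$$

where $\mathcal N_1$ is the largest empirical $L^1$ covering number. By [2, Lemma 3.3], $\log\mathcal N_1(\epsilon,\mathcal F_k)\le Ck\log(3n/\epsilon)$ for $\epsilon<1/4$. Taking $z'=1/m'$ and integrating in $z$ gives $\mathbb E\sup(Q-2\widehat Q)\le CkL/m'$.

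For real $z$ and $y=\pm1$, we have $(y-\pi z)^2\le(1-yz)_+^2\le(y-z)^2$. Lemma 1 therefore gives $\widehat Q(f)\le\widehat Q(h)+4B^2/k$. Hence

$$\mathbb E[Q(f)\,|\,m']\le2\varepsilon^2/p+8B^2/k+CkL/m'.$$

Since $k=\lceil\sqrt{m'/L}\,\rceil$ and $Q(f)\le4$, we obtain

$$\mathbb E[Q(f)\,|\,m']\le2\varepsilon^2/p+C\sqrt{L/(m'+1)}.$$

This also holds for $m'=0$. Finally, $m'$ is binomial, so $\mathbb E(m'+1)^{-1}\le1/(Mp)$. Apply Jensen's inequality and multiply by $p$. ∎

### B. Accuracy of the bands

For a band, define the overshoot $\chi=(|f_0-f_\rho|-w)_+$, and put $\Gamma=\mathbb E\|\chi\|_\rho^2$.

**Lemma 3.** *The ridge band satisfies $\Gamma\le4\varepsilon^2+4/m$ and $\mathbb E\|w\|_\rho^2\le18\lambda d$.*

*Proof.* Let $x\sim\rho_X$ be independent of the block. Write $e=f_\rho-h$, $\mathbf h=(h_j)_j$, $c_i=\varphi(x)^T\Sigma^{-1}\varphi(x_i)$ and $\hat e(x)=\sum_ic_ie(x_i)$. Before truncation, the error of the center at $x$ is

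$$\sum_ic_i\big(y_i-f_\rho(x_i)\big)-\varphi(x)^T\Sigma^{-1}\mathbf h+\big(\hat e(x)-e(x)\big).$$

Since $\sum_ic_i^2\le\ell(x)$, Hoeffding's inequality shows that the first term exceeds $2\sqrt{L\ell(x)}$ in absolute value with probability at most $2e^{-2L}\le1/m$. The second term is at most $B\sqrt{\ell(x)}\le\sqrt{L\ell(x)}$ in absolute value. Moreover, $\chi\le2$ everywhere, and $\chi=0$ wherever $w=2$, in particular where $\ell>1$. Thus

$$\Gamma\le\mathbb E\big[(\hat e-e)^2\mathbf 1_{\{\ell\le1\}}\big]+4/m.\tag{4}$$

Append $x$ as the $(M+1)$th input. Let $\Phi$ be the matrix with rows $\varphi(x_i)^T$ for $i\le M+1$. Put $H=\Phi(\Phi^T\Phi+I)^{-1}\Phi^T$ and $\mathbf e=(e(x_i))_{i\le M+1}$. The Sherman–Morrison formula gives

$$H_{M+1,M+1}=\frac{\ell(x)}{1+\ell(x)},\qquad\big((I-H)\mathbf e\big)_{M+1}=\frac{e(x)-\hat e(x)}{1+\ell(x)}.$$

The inputs are exchangeable and $0\preceq H\preceq I$. Therefore

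$$\mathbb E\frac{(e-\hat e)^2}{(1+\ell)^2}\le\frac{\mathbb E|\mathbf e|^2}{M+1}\le\varepsilon^2,\qquad\mathbb E\frac\ell{1+\ell}=\frac{\mathbb E\operatorname{tr}H}{M+1}\le\frac dM.$$

The last inequality uses $\operatorname{tr}H\le m$ and Jensen's inequality for the concave map $V\mapsto\operatorname{tr}V(V+I)^{-1}$. The first bound and (4) control $\Gamma$. The second controls $w$, because $w^2\le18L\ell/(1+\ell)$. ∎

**Lemma 4.** *The vote band of size $k$ satisfies $\Gamma\le C(\varepsilon^2+k\lambda)$.*

*Proof.* Let $G$ equal $\mathrm{sgn}(h_j)g_j$ with probability $|h_j|/\sqrt L$, and $0$ with the remaining probability. Then $\sqrt L\,\mathbb EG=h$. At each $x$, the average of $k$ independent copies of $\sqrt L\,G$ differs from $h$ by more than $u_k$ with probability at most $2e^{-2L}\le1/m$. By Fubini's theorem, there is $f^*\in\mathcal V_k$ for which $e=(|f^*-f_\rho|-u_k)_+$ satisfies

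$$\|e\|_\rho^2\le\varepsilon^2+4/m.$$

Let $P$ and $P_M$ denote the population and block averages. For every pair $(f,f')$ we have $|\psi|\le2$, and $\psi=0$ unless $u_k<1$. Hence $|U|\le4|\psi|$. By Bernstein's inequality,

$$|P_MU-PU|\le\tfrac18\|\psi\|_\rho^2+Cz/M$$

with probability at least $1-2e^{-z}$. There are at most $e^{2kL}$ pairs, so the variable

$$\Omega=\max_{f,f'}\Big(|P_MU_{f,f'}-PU_{f,f'}|-\tfrac18\|\psi_{f,f'}\|_\rho^2\Big)_+$$

satisfies $\mathbb E\Omega\le Ck\lambda$.

For any pair $(f^*,f')$,

$$PU\le\int\big(e|\psi|-\tfrac12\psi^2\big)d\rho_X\le\|e\|_\rho^2-\tfrac14\|\psi\|_\rho^2.$$

So the min-max value that defines $f_0$ is at most $\|e\|_\rho^2+\Omega$.

For the pair $(f_0,f^*)$,

$$(f_\rho-f_0)\psi\ge(|f^*-f_0|-u_k-e)|\psi|=\psi^2+u_k|\psi|-e|\psi|.$$

Hence $PU\ge\frac14\|\psi\|_\rho^2-\|e\|_\rho^2$, and $P_MU\ge\frac18\|\psi\|_\rho^2-\|e\|_\rho^2-\Omega$. Comparing with the min-max value gives $\|\psi_{f_0,f^*}\|_\rho^2\le16(\|e\|_\rho^2+\Omega)$. Since $\chi\le|\psi_{f_0,f^*}|+e$, the lemma follows. ∎

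### C. Learning rate analysis

The next proposition converts the accuracy of a band into a classification rate.

**Proposition 1.** *Every cascade $\mathcal C$ satisfies*

$$\mathbb E\,\mathrm{Ex}(\mathcal C)\le C\big(\Gamma+\mathbb E\|w\|_\rho^2\big)^{\frac{q+1}{q+2}}.\tag{5}$$

*If $u>0$ satisfies $\mathbb E\rho_X(w>u)\le u^q$, then also*

$$\mathbb E\,\mathrm{Ex}(\mathcal C)\le C\Big[(\varepsilon^2+\Gamma)^{\frac{q+1}{q+2}}+S\lambda^{\frac{q+1}{q+4}}+\sqrt\lambda\,u^{\frac{(q-2)_+}2}\Big].\tag{6}$$

*Proof.* Suppose that $|f_\rho|\le F$ on a set $E$. Splitting $E$ according to whether $|f_\rho|\le t$ gives

$$\int_E|f_\rho|\,d\rho_X\le\kappa^qt^{q+1}+\|F\|_\rho^2/t\qquad\text{for all }t>0.\tag{7}$$

On $A_1$ we have $|f_\rho|\le2w+\chi$. At a point outside $A_1$ where $\mathcal C\ne f_c$, we have $|f_0-f_\rho|=|f_0|+|f_\rho|$, and therefore $|f_\rho|\le\chi$. Apply (7) with $F=2w+\chi$, take expectations and optimize over $t$. This proves (5).

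For (6), put

$$t=\max\{\lambda^{1/(q+4)},\,(\varepsilon^2+\Gamma)^{1/(q+2)}\}.$$

We may assume $t\le1/2$. Since $t\ge m^{-1/4}$, there is $1\le j\le S$ with $t\le t_j<2t$. Define

$$p_s=\mathbb E\rho_X(A_s),\qquad\Delta_s=\mathbb E\int_{A_s}(f_s-f_\rho)^2d\rho_X\quad(s\ge1),\qquad\Delta_0=0.$$

*Step 1: error decomposition.* By (7), the complement of $A_1$ contributes at most $Ct^{q+1}$ to the expected excess error. At a point of $A_s\setminus A_{s+1}$ where $\mathcal C\ne f_c$, we have $|f_s-f_\rho|\ge t_s+|f_\rho|$, so $|f_\rho|\le(f_s-f_\rho)^2/t_s$. On $A_{j+1}$, either $|f_\rho|\le2t_j$ or $|f_j-f_\rho|\ge\max\{t_j,|f_\rho|/2\}$. In the second case $|f_\rho|\le2(f_j-f_\rho)^2/t_j$. Whatever the later stages predict, it follows that

$$\mathbb E\,\mathrm{Ex}(\mathcal C)\le Ct^{q+1}+3\sum_{s=1}^j\Delta_s/t_s.\tag{8}$$

*Step 2: masses of the regions.* Let $\bar u=\max\{u,t\}$. Since $|f_\rho|\le2w+\chi$ on $A_1$,

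$$p_1\le(3\kappa\bar u)^q+\mathbb E\rho_X(w>\bar u)+\Gamma/\bar u^2\le C\bar u^q.$$

For $s\ge2$, each point of $A_s$ has $|f_\rho|\le2t_{s-1}$ or $|f_{s-1}-f_\rho|\ge t_{s-1}$. Combining this with $p_s\le p_1\le1$ gives

$$p_s\le C\min\{\bar u,t_s\}^q+\Delta_{s-1}/t_s^2\qquad(s\ge1).\tag{9}$$

*Step 3: recursion.* The block $D_s$ is independent of $A_s$. Lemma 2 and Jensen's inequality give $\Delta_s\le2\varepsilon^2+C\sqrt{\lambda p_s}$. Insert (9) and use

$$C\sqrt{\lambda\Delta_{s-1}}/t_s\le\Delta_{s-1}/4+C^2\lambda/t_s^2.$$

This yields

$$\frac{\Delta_s}{t_s}\le\frac12\,\frac{\Delta_{s-1}}{t_{s-1}}+C\Big(\frac{\varepsilon^2}{t_s}+\frac\lambda{t_s^3}+\sqrt\lambda\,\frac{\min\{\bar u,t_s\}^{q/2}}{t_s}\Big).$$

Sum over $s\le j$ and absorb the first term on the right. By the choice of $t$,

$$\sum_{s\le j}\frac{\Delta_s}{t_s}\le Ct^{q+1}+C\sum_{s\le j}\sqrt\lambda\,\frac{\min\{\bar u,t_s\}^{q/2}}{t_s}.$$

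If $q\le2$, each term of the last sum is at most $\sqrt\lambda\,t_s^{q/2-1}\le\lambda^{(q+1)/(q+4)}$. If $q>2$, the terms decrease geometrically on both sides of $t_s=\bar u$. Their sum is then at most

$$C\sqrt\lambda\,\bar u^{q/2-1}\le C\sqrt\lambda\,u^{q/2-1}+Ct^{q+1}.$$

Together with (8), this proves (6). ∎

*Proof of Theorem 1.* Let $J$ be a power of two with $\log(2/\delta)\le J\le2\log(2/\delta)$. If the corresponding $M$ is zero, then $m\le CLJ$, and (2) is trivial because $\Psi\ge1/m$. Otherwise $\lambda\le CL^2J/m$.

We apply Proposition 1 in three ways. Every power of $\lambda$ that occurs is at most one. Each application therefore bounds the expected excess error by $C\varepsilon^{2(q+1)/(q+2)}+CL^{q+3}J\Psi_i$, with $\Psi_i$ as follows.

1. The ridge band, (5) and Lemma 3 give $\Psi_1=(d/m)^{(q+1)/(q+2)}$.

2. For the ridge band, Markov's inequality allows $u=(18\lambda d)^{1/(q+2)}$ in (6). This gives
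$$\Psi_2=m^{-\frac{q+1}{q+4}}+m^{-\frac12}(d/m)^{\frac{(q-2)_+}{2(q+2)}}.$$

3. For the vote band of size $k=\min\{K,\lceil m^{2/(q+4)}\rceil\}$, use Lemma 4 and take $u=6L/\sqrt k$ in (6). We have $(k/m)^{(q+1)/(q+2)}\le2m^{-(q+1)/(q+4)}$. If $k<K$, we also have $m^{-1/2}k^{-(q-2)_+/4}\le m^{-(q+1)/(q+4)}$. This gives
$$\Psi_3=m^{-\frac{q+1}{q+4}}+m^{-\frac12}K^{-\frac{(q-2)_+}4}.$$

Since $\Psi=\min_i\Psi_i$, one fixed kind of band has expected excess error bounded by the right side of (2). The algorithm builds $J$ independent cascades of this kind. By Markov's inequality, with probability at least $1-e^{-J}\ge1-\delta/2$, one of them has excess error at most $e$ times that bound.

There are at most $2m^2$ candidates. Apply Lemma 5 of the Appendix to the second half of $D$, with failure probability $\delta/2$. Its additional term is absorbed in (2), because $\Psi\ge m^{-(q+1)/(q+2)}$. ∎

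### D. Statistical lower bound

Both lower bounds use distributions of the following form. The point $x_0=(1,0,\dots,0)$ has mass $1-t^q$ and label $1$. The remaining mass is spread equally over finitely many points whose first coordinate is zero, and $|f_\rho|\ge t$ at those points. Every such distribution satisfies Assumption 2.

*Proof of Theorem 2.* Take $k$ such points and $t\le1/2$. Set $f_\rho(x_i)=t\sigma_i$ for $\sigma\in\{-1,1\}^k$. If two sign vectors differ in one place, the Kullback–Leibler divergence between the laws of their samples is

$$\frac{mt^q}k\,t\log\frac{1+t}{1-t}\le\frac{4mt^{q+2}}k.$$

Suppose $k\ge8mt^{q+2}$. Pinsker's inequality then bounds the total variation distance by $1/2$. By Assouad's lemma [20, Theorem 2.12], for some $\sigma$ the learner gets at least $k/4$ signs wrong in expectation. Its expected excess error is thus at least $t^{q+1}/4$.

For the first term of the theorem, let $\varepsilon>0$. Take $k=8m$, $x_i=(0,i/k,0,\dots,0)$ and $t=\frac12\varepsilon^{2/(q+2)}$. Then $\|f_\rho-g_1\|_\rho^2=t^{q+2}\le\varepsilon^2$ and $d\le3$.

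For the second term, let $k$ be the largest power of two not exceeding $\min\{m^b-2,\,m^{2/(q+4)}\}$. Put $t=(k/(8m))^{1/(q+2)}$, so that $t\le k^{-1/2}$. Place the rows of a $k\times k$ Hadamard matrix $H$ in coordinates $2,\dots,k+1$ of the points $x_i$, with zeros elsewhere. The coefficient vector $tH^T\sigma/k$ reproduces the values $t\sigma_i$ and has $\ell^1$ norm at most $t\sqrt k\le1$. Adding $g_1$ represents $f_\rho$ exactly with norm at most $2$. Also $d\le k+2\le m^b$.

Averaging the two lower bounds proves the theorem. ∎

### E. Computational lower bound

We turn the rows of a planted submatrix into inputs, so that the Bayes rule identifies the planted rows. The difficulty is to generate labels whose mean is linear in the inputs without knowing the planted set.

We use Gaussian cloning. Let $\xi\sim\mathcal N(z,1)$, and let $\xi_1,\dots,\xi_T$ be fresh standard normal variables with average $\bar\xi$. Then the variables $\xi/\sqrt T+\xi_l-\bar\xi$ are independent with law $\mathcal N(z/\sqrt T,1)$, as their covariances show.

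*Proof of Theorem 3.* Suppose that such a learner exists.

*Step 1: parameters.* In Regime III we can choose $\sigma$ with

$$\max\Big\{\frac\tau2,\frac{1-b}{q+2}\Big\}<\sigma<\frac1{q+4},\qquad\frac12+\frac{q-2}2\,\sigma<\theta+\zeta.$$

Put $\alpha=\sigma/(1-(q+2)\sigma)$, which lies in $(0,1/2)$. For $\nu>0$, put $\beta=\frac12-\alpha+\nu$ and $A=1+(q+2)\alpha-5\nu$. At $\nu=0$ we have

$$\frac1A=1-(q+2)\sigma,\qquad\frac\alpha A=\sigma,\qquad\frac{\beta+(q+1)\alpha}A=\frac12+\frac{q-2}2\,\sigma.$$

Hence a sufficiently small $\nu>0$ satisfies

$$2\nu<\alpha,\quad2\alpha+\beta<1,\quad Ab>1,\quad A\tau<2\alpha,\quad A(\theta+\zeta)>\beta+(q+1)\alpha.\tag{10}$$

Let $Y$ be a planted submatrix instance with these $\alpha$ and $\beta$. Set $m=\lfloor N^A\rfloor$ and $R=\lfloor N/2\rfloor$.

Clone $Y$ into five copies that are independent given $v$, each with signal $\mu_0=\mu/\sqrt5$. Let $v'$ and $v''$ be the first and second groups of $R$ coordinates of $v$, with $k'$ and $k''$ ones respectively. We condition on $v$ and assume $k',k''=(1+o(1))Rp$, which holds with probability tending to one. Until Step 5 we treat $k'$ and $k''$ as known.

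The off-diagonal $R\times R$ blocks $W_1,W_2,W_3$ of the first three copies equal $\mu_0v'v''^T$ plus independent standard Gaussian noise. Define

$$\mu_1=\frac{\mu_0}{\sqrt2},\qquad c=\frac{\mu_0k'}{2R},\qquad\gamma=\frac{ck''}{\sqrt{1+c^2k''}},\qquad T=\lceil\gamma^2\rceil.$$

Their orders are

$$c\asymp\mu p,\quad c\sqrt R\asymp N^{-\nu},\quad c^2k''\to0,\quad ck''\mu_1\asymp N^{-2\nu},\quad T\asymp N^{2\alpha-4\nu}.\tag{11}$$

*Step 2: an exactly linear Gaussian model.* The normalized column sums of $W_1$ give

$$\xi=R^{-1/2}W_1^T\mathbf 1\sim\mathcal N(2c\sqrt R\,v'',I).$$

Multiply the normalized row sums $R^{-1/2}W_2\mathbf 1$ by $c\sqrt{R/2}\le1$, and add fresh noise to restore unit variance. This gives

$$\omega\sim\mathcal N(ck''\mu_1v',I).$$

By (11), $|\omega|^2\le2R$ with probability tending to one. On that event, draw a matrix $\Xi$ with independent columns of law $\mathcal N\big(0,\frac12I-\frac{\omega\omega^T}{4R}\big)$, and set

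$$Z=\frac{W_3}{\sqrt2}+\frac{\omega\xi^T}{2\sqrt R}+\Xi.$$

Given $\omega$, the three covariance matrices of each column add up to $I$. The entries of $Z$ are therefore conditionally independent, with

$$Z_{ij}\sim\mathcal N\big((\mu_1v'_i+c\,\omega_i)v''_j,\,1\big).\tag{12}$$

At a cost of $o(1)$ in total variation, we may assume (12) for all $\omega$.

Let $\bar z_i$ be the average of $Z_{ij}$ over the indices $j$ with $v''_j=1$. By the Gaussian conditioning formula, the $\omega_i$ are independent and normal given $Z$, with variance $1/(1+c^2k'')$ and mean

$$\frac{ck''\mu_1v'_i+ck''(\bar z_i-\mu_1v'_i)}{1+c^2k''}=\frac{ck''\bar z_i}{1+c^2k''}.$$

The terms containing $v'_i$ cancel. Thus, given $Z$, the variables $\tilde\omega_i=\sqrt{1+c^2k''}\,\omega_i$ are independent with law $\mathcal N(\gamma\bar z_i,1)$.

*Step 3: the classification problem.* We have $\bar z_i-\mu_1v'_i=c\,\omega_i+\mathcal N(0,1/k'')$. Both $c\log N$ and $(\log N)/\sqrt{k''}$ are $o(\mu)$, because $\beta>0$ and $2\alpha+\beta<1$. So, with probability tending to one,

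$$|\bar z_i-\mu_1v'_i|\le\mu_1/4\quad\text{and}\quad|Z_{ij}-\mu_1/2|\le\log N\quad\text{for all }i,j.$$

Condition on such a $Z$. Let $x_i$ have the values $(Z_{ij}-\mu_1/2)/\log N$ in coordinates $j+1=2,\dots,R+1$, and zeros elsewhere. Define

$$f_\rho=g_1+\frac{\gamma}{k''\sqrt T}\sum_{j=1}^Rv''_j\,g_{j+1},\qquad t=\frac{\gamma\mu_1}{4\sqrt T\log N}\asymp\frac{N^{-\alpha}}{\log N}.$$

Give mass $t^q/R$ to each $x_i$ and the remaining mass to $x_0$. Since

$$f_\rho(x_i)=\frac{\gamma(\bar z_i-\mu_1/2)}{\sqrt T\log N},$$

we have $t\le|f_\rho(x_i)|\le3t$, and $f_\rho(x_i)>0$ exactly when $v'_i=1$. The coefficients of $f_\rho$ have $\ell^1$ norm at most $2$. By (10), $d\le R+2\le m^b\le n$. Hence this distribution $\rho$ belongs to $\mathcal P_m(0)$.

*Step 4: sampling.* Clone $\tilde\omega_i-\gamma\mu_1/2$ into $T$ variables $\omega_{il}$. They are independent with law $\mathcal N(f_\rho(x_i)\log N,1)$. Draw $y_{il}\in\{-1,1\}$ with conditional mean $\pi(\omega_{il}/\log N)$. Since $|f_\rho(x_i)|\log N\le1$, the mean of $y_{il}$ differs from $f_\rho(x_i)$ by at most $\exp(-\frac14\log^2N)$ for large $N$.

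Draw $m$ inputs from $\rho_X$, which the reduction knows. Label $x_0$ by $1$, and label the $l$th occurrence of $x_i$ by $y_{il}$. The expected number of occurrences of $x_i$ is

$$mt^q/R=O(N^{2\alpha-5\nu})=o(T).$$

By Chernoff's inequality, the probability that some $x_i$ occurs more than $T$ times is at most $R\,2^{-T}=o(1)$. The resulting sample is therefore within $o(1)$ of $\rho^m$ in total variation.

*Step 5: recovery.* Run the learner on this sample, and put $\widehat S=\{1\le i\le R:\widehat{\mathcal C}(x_i)=1\}$. Each index in $\widehat S\,\triangle\operatorname{supp}v'$ contributes at least $t^{q+1}/R$ to the excess error. By (10), $m^{-\theta-\zeta}=o(p\,t^{q+1})$. Markov's inequality therefore gives $|\widehat S\,\triangle\operatorname{supp}v'|=o(k')$ with probability tending to one.

For each $j\le N$, sum the entries $(i,j)$ of the fourth copy over $i\in\widehat S\setminus\{j\}$. This sum is normal, with mean $(1+o(1))\mu_0k'v_j$ and variance at most $2k'$. Since $\mu_0^2k'\asymp N^{1-2\alpha-\beta}$, thresholding at $\mu_0k'/2$ recovers all of $v$ with probability tending to one.

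It remains to remove the knowledge of $(k',k'')$. Run the procedure for each of the at most $N^2$ possible pairs, and discard any run in which a step is undefined. Among the outputs, choose the one with the largest likelihood under the fifth copy. If $\tilde v\ne v$, the arrays $(\tilde v_i\tilde v_j)_{i<j}$ and $(v_iv_j)_{i<j}$ differ in at least $k'-1$ places. So $\tilde v$ is preferred to $v$ with probability at most $\exp(-\mu_0^2(k'-1)/8)$. By a union bound, $v$ is returned with probability tending to one.

The total time is $\exp(N^{A\tau+o(1)})$. Since $A\tau<2\alpha$, this contradicts the hypothesis. ∎

## V. Conclusion

Screening and local refitting improve the learning rate of FCGBoosting under its original assumptions. The exponent (3) describes how the rate depends on the noise, the approximation error, the effective dimension and the running time. It is optimal unconditionally in Regimes I and II, and under the planted submatrix hypothesis in Regime III. We have not optimized the logarithmic factors or tested the method numerically. It remains open whether particular dictionaries of large effective dimension, such as decision trees, allow a better trade-off than the worst case.

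## Appendix: Selection by validation

The following bound is standard; see, for example, [21].

**Lemma 5.** *Let Assumption 2 hold. Suppose that $\widehat{\mathcal C}$ minimizes the number of errors on $m'$ independent examples over a fixed finite family $\mathcal H$. With probability at least $1-\delta$,*

$$\mathrm{Ex}(\widehat{\mathcal C})\le3\min_{\mathcal C\in\mathcal H}\mathrm{Ex}(\mathcal C)+Cz^{\frac{q+1}{q+2}},\qquad z=\frac{\log(2|\mathcal H|/\delta)}{m'}.$$

*Proof.* We may assume $z\le1$. The variable $V=\mathbf 1\{\mathcal C(x)\ne y\}-\mathbf 1\{f_c(x)\ne y\}$ has mean $\mathrm{Ex}(\mathcal C)$ and satisfies

$$\mathbb EV^2=\rho_X(\mathcal C\ne f_c)\le\inf_{t>0}\big[(\kappa t)^q+\mathrm{Ex}(\mathcal C)/t\big]\le C\,\mathrm{Ex}(\mathcal C)^{\frac q{q+1}}.$$

Apply Bernstein's inequality, a union bound and Young's inequality. With probability at least $1-\delta$, for every $\mathcal C\in\mathcal H$ the empirical mean of $V$ is within $\frac12\mathrm{Ex}(\mathcal C)+Cz^{(q+1)/(q+2)}$ of $\mathrm{Ex}(\mathcal C)$. Using this for $\widehat{\mathcal C}$ and for the best member of $\mathcal H$ proves the lemma. ∎
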